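# The Critical Order of Score Matching for Maximum Likelihood Training of Diffusion ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based diffusion ODEs have exact likelihoods, but first-order score matching does not control them. A known remedy is to match the second and third-order scores as well. Its justification assumes errors that are small at every point, whereas training only makes them small in mean square. In this work, we determine what mean-square matching of each order guarantees. On the $d$-dimensional torus, for every data distribution, the worst-case KL divergence under an order-$k$ error $\delta\le1$ and a large Lipschitz bound $L$ is, up to constants,

$$
L\quad(k=1),\qquad \delta+L\,\delta^{d/(d+4-2k)}\quad(2\le k<d/2+2),\qquad \delta\quad(k\ge d/2+2).
$$

Thus score matching bounds the KL divergence of all networks exactly from order $\lceil d/2\rceil+2$ on. Third order is necessary and sufficient in dimensions one and two, and insufficient in every higher dimension. On $\mathbb R^d$, for bounded first-order errors, the critical order is $\lfloor d/2\rfloor+3$, with constants independent of the data. We construct error-bounded denoising objectives of every order. Finally, we show that no efficient solver-free objective avoids the difficulty in high dimensions: even for Gaussian data and well-conditioned networks, estimating the KL divergence takes $\Theta(\log d/\log\log d)$ sequential rounds of network evaluations.

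## 1. Introduction

Score-based generative models learn the score functions of a gradually noised data distribution, and one learned score defines two generative models (Song et al., 2021b). The first is a reverse-time SDE. Its KL divergence from the data is at most the score matching error plus a prior term (Song et al., 2021a), but its density cannot be evaluated exactly. The second is an ODE ("ScoreODE"), whose density can be evaluated exactly (Chen et al., 2018).

Lu et al. (2022) pointed out that the bound for the SDE does not transfer to the ODE, and sought an objective that maximizes the likelihood of the ODE without calling a solver. They bounded its KL divergence using the first three orders of the score, and designed denoising score matching (DSM) objectives for these orders.

However, their bound assumes uniform error bounds, together with a uniform bound on the Hessian of the model's log-density. Their objectives control only mean squares under the noised data. Later analyses either retain uniform smoothness assumptions or bound a weaker quantity, such as total variation (Sec. 6). This leaves open whether third-order matching, or matching of any order, does for the ODE what first-order matching does for the SDE.

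In this paper, we show that the required order grows linearly with the dimension, and we find it exactly (Table 1). On the torus, the matching error at this order bounds the KL divergence linearly, with no bound assumed on the network or its derivatives. One order lower, the error can be arbitrarily small while the divergence is arbitrarily large. We also determine the worst case at every intermediate order.

**Table 1.** The smallest order of mean-square score matching that controls the KL divergence.

| Data space | General $d$ | $d=1$ | $d=2$ | $d=3$ | $d=3072$ |
|---|---|---|---|---|---|
| Torus (Theorem 3.2) | $\lceil d/2\rceil+2$ | 3 | 3 | 4 | 1538 |
| $\mathbb R^d$, bounded error (Theorem 3.3) | $\lfloor d/2\rfloor+3$ | 3 | 4 | 4 | 1539 |

Based on this analysis, we extend error-bounded DSM to all orders, which Lu et al. left as future work. On the torus, our bounds then hold for the training errors themselves. We also prove a lower bound for arbitrary objectives in high dimensions, which shows that some sequential simulation is unavoidable.

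## 2. ScoreODEs and High-Order Score Matching

### 2.1. ScoreODEs

Let the data space be the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$. Let $\mu$ be any probability measure on it, compactly supported in the second case. We use the variance exploding schedule $\sigma_t=\sigma_0e^t$, with $\sigma_0>0$ and $t\in[0,T]$. Let $q_t$ be the density of

$$
x_t=x_*+\sigma_t\epsilon,\qquad x_*\sim\mu,\quad \epsilon\sim\mathcal N(0,I).
$$

As usual with early stopping, the target is $q_0$. The path $q_t$ is transported by the velocity $h_q=-\sigma_t^2\nabla\log q_t$. A score model $s(x,t)$ defines the ScoreODE

$$
\dot y_t=h_p(y_t,t),\qquad h_p=-\sigma_t^2s. \tag{1}
$$

Its marginals $p_t$ are obtained by running (1) backward from $p_T=q_T$. We write $\mathrm{KL}(s)=D_{\mathrm{KL}}(q_0\|p_0)$, the excess negative log-likelihood.

Let $\nu_t$ be the law of $y_t$ when (1) is run forward from $y_0\sim q_0$. The flow is invertible, so

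$$
\mathrm{KL}(s)=D_{\mathrm{KL}}(\nu_T\|q_T). \tag{2}
$$

**Remark.** With another prior $\pi$, the divergence is $D_{\mathrm{KL}}(\nu_T\|\pi)$. By the Donsker–Varadhan inequality, this is at most $2\,\mathrm{KL}(s)+\log\int q_T^2/\pi$. Our upper bounds on the divergence therefore extend to other priors.

### 2.2. Mean-Square Score Matching Errors

Define the normalized error and derivative by

$$
u=\sigma_t(s-\nabla\log q_t),\qquad D=\sigma_t\nabla .
$$

The *order-$k$ score matching error* is

$$
\mathcal J_k(s)=\sum_{j=0}^{k-1}\int_0^T\mathbb E_{q_t}|D^ju|^2\,dt, \tag{3}
$$

where $|\cdot|$ is the Euclidean norm of a tensor. Here $\mathcal J_1$ is the likelihood-weighted error that bounds the divergence of the SDE. The powers of $\sigma_t$ are those used by Lu et al. (2022).

For $k\ge2$, the *trace form* of $\mathcal J_k$ replaces the last term $|D^{k-1}u|^2$ by $|D^{k-2}\operatorname{tr}Du|^2$. For $k=3$, this is the error targeted by Lu et al., up to constant weights. Theorems 3.2, 3.3 and 4.2 hold for both forms: our upper bounds use only the trace form, and our examples control the full form.

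## 3. Relationship between the Order of Score Matching and KL Divergence

### 3.1. Truncated Moments of the Log-Likelihood Error

Let $\Delta(x)=\log q_0(x)-\log p_0(x)$, so that $\mathrm{KL}(s)=\mathbb E_{q_0}\Delta$. Define

$$
R_t=\operatorname{tr}Du+u\cdot D\log q_t,\qquad S_r=\int_0^T\|R_t\|_{L^r(q_t)}\,dt .
$$

The log-likelihood error is the integral of $R_t$ along the model's trajectory. Training sees $R_t$ only under $q_t$. The following lemma, which refines a computation of Ben-Hamu et al. (2022), connects the two.

**Lemma 3.1** (Proof in Appendix B). *If $y_t$ solves (1) with $y_0=x$, then $\Delta(x)=\int_0^TR_t(y_t)\,dt$. For every $r\ge1$,*

$$
\big\|\min\{|\Delta|,r\}\big\|_{L^r(q_0)}\le2S_r. \tag{4}
$$

*For $1\le r\le2$, there is a constant $C_r$ depending only on $r$ such that*

$$
\mathrm{KL}(s)\le C_rS_r^r+\mathbb E_{q_0}\big[\Delta\,\mathbf 1_{\{\Delta>1\}}\big]. \tag{5}
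$$

The $r$-th moment of $R_t$ thus controls the likelihood error up to $r$ nats. To remove the truncation, we need all moments. Order-$k$ matching controls $k-2$ derivatives of $R_t$ in $L^2$, which on the torus gives all moments exactly when $k-2\ge d/2$.

### 3.2. The Worst-Case KL Divergence at Every Order

Define

$$
W_k(\delta,L)=\sup\Big\{\mathrm{KL}(s):\ \mathcal J_k(s)\le\delta,\ \ \sup_{x,t}\|Du\|_2\le L\Big\},
$$

where $\|\cdot\|_2$ is the spectral norm. On the torus the true score has a bounded Jacobian, so $L$ bounds the normalized Lipschitz constant of the network up to an additive constant.

**Theorem 3.2** (Proof in Appendix C). *Let the data space be $\mathbb T^d$ and let $k\ge1$. There are $c,C,L_0>0$, depending only on $d,k,\sigma_0,T$, with the following property. For every $\mu$, every $0<\delta\le1$ and every $L\ge L_0$,*

$$
cF\le W_k(\delta,L)\le CF,\qquad
F=\begin{cases}
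L,&k=1,\\
\delta+L\,\delta^{\,d/(d+4-2k)},&2\le k<d/2+2,\\
\delta,&k\ge d/2+2.
\end{cases}
$$

*The lower bounds hold even among gradient score models with $|u|\le1$.*

*Moreover, if $k\ge d/2+2$, then every score model satisfies*

$$
\mathrm{KL}(s)\le C\mathcal J_k(s), \tag{6}
$$

*whatever its error and Lipschitz constant. With $v=C\mathcal J_k(s)>0$, it also satisfies*

$$
\mathbb P_{q_0}(|\Delta|\ge a)\le e^{-a^2/v}\qquad\text{for all }a\ge\max\{v,\sqrt{2v}\}. \tag{7}
$$

Inequality (6) is the counterpart for the ODE of the maximum likelihood bound for the SDE. Inequality (7) adds that the likelihoods of individual data points are accurate. Letting $L\to\infty$ shows that, below the critical order, no finite function of $\mathcal J_k$ bounds the divergence.

The theorem also measures the value of each additional order. Second order improves the worst case from $L$ to $L\delta$. For $d\ge3$, third order improves it to $\delta+L\delta^{d/(d-2)}$, an exponent close to one in high dimensions.

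The lower bounds come from an error that gathers a fixed amount of data mass into a shrinking ball. The likelihood suffers in proportion to the gathered mass. The matching error is measured under $q_t$, so it sees only the current size of the ball. At radius $\rho$, the $j$-th derivative of a contraction costs $\rho^{d+2-2j}$. Contraction therefore becomes cheaper as it proceeds, unless $j\ge d/2+1$.

### 3.3. The Critical Order in Euclidean Space

On $\mathbb R^d$, the density $q_t$ has no positive lower bound. Without a uniform bound on $u$, no order suffices, because a small mass can be carried arbitrarily far into the tails (Appendix D.3). We therefore assume $|u|\le B$, where $B$ need not be small. Lu et al. also assume such a bound. We assume no bound on derivatives.

**Theorem 3.3** (Proof in Appendix D). *Let the data space be $\mathbb R^d$ and let $B>0$.*

*(a) Suppose $k>d/2+2$ and $1/2\le\gamma<1$. For every $\mu$ and every score model with $|u|\le B$,*

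$$
\mathrm{KL}(s)\le C\mathcal J_k(s)^\gamma,
$$

*where $C$ depends only on $d,k,B,T,\gamma$.*

*(b) Suppose $k\le d/2+2$ and $q_0=\mathcal N(0,\sigma_0^2I)$. There is a sequence of gradient score models with $|u|\le B$, $\mathcal J_k\to0$ and $\mathrm{KL}\to\infty$. If $k<d/2+2$, such a sequence exists for every $\mu$.*

The constant in (a) does not depend on the support, smoothness or modes of the data. Gaussian tails change the critical order only at the endpoint $k=d/2+2$. In particular, third order suffices on the line and on the two-dimensional torus, but fails in the plane because of the tails.

## 4. Error-Bounded DSM of Every Order

The errors $\mathcal J_k$ involve unknown data scores. Lu et al. (2022) gave regression objectives for $k\le3$ whose bias consists of products of lower-order errors. We show that one recursion produces such objectives at every order.

Regard $\epsilon=(x-x_*)/\sigma_t$ as a function of $x$, with $x_*$ fixed. On the torus, regard $s$ as a periodic function on $\mathbb R^d$. Define tensors

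$$
\xi_1=\sigma_ts+\epsilon,\qquad \xi_{j+1}=D\xi_j-\xi_1\otimes\xi_j, \tag{8}
$$

with the derivative index placed first. Then $\xi_j$ equals $\sigma_t^j\nabla^{j-1}s$ plus a polynomial in $\epsilon$ and lower derivatives of $s$. The *order-$j$ DSM objective* is $\mathbb E|\xi_j|^2$, with gradients stopped through the lower derivatives.

For example, $\xi_2=\sigma_t^2\nabla s+I-\xi_1\xi_1^\top$ is the second-order residual of Lu et al. Contracting the last two indices of $\xi_3$ gives their third-order residual.

**Theorem 4.1** (Error-Bounded DSM of Every Order; proof in Appendix E). *Let $b_1=u$ and $b_{j+1}=Db_j-u\otimes b_j$. For every $j\ge1$,*

$$
\mathbb E[\xi_j\mid x_t=x]=b_j(x)=D^{j-1}u(x)+P_j(x).
$$

*Here $P_1=0$. For $j\ge2$, $P_j$ is a fixed linear combination of tensors $D^{i_1}u\otimes\cdots\otimes D^{i_m}u$, with indices permuted, where $m\ge2$ and $i_1+\cdots+i_m=j-m$.*

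By the least squares property, $b_j$ is the difference between the order-$j$ output of the network and the minimizer of its regression problem. This is the *training error* in the sense of Lu et al. Define

$$
\mathcal E_k(s)=\sum_{j=1}^k\int_0^T\mathbb E_{q_t}|b_j|^2\,dt.
$$

In the trace form, we contract the last two indices of $b_k$.

**Theorem 4.2** (Proof in Appendix E). *On $\mathbb T^d$, let $B\ge1$. Every score model with $|u|\le B$ satisfies $c\mathcal J_k\le\mathcal E_k\le C\mathcal J_k$, with constants depending only on $d,k,\sigma_0,T,B$. Hence Theorem 3.2 holds over these models with $\mathcal E_k$ in place of $\mathcal J_k$, and with constants that also depend on $B$.*

On the torus, the assumption amounts to a bounded network output. For such networks, the training errors of the third-order method bound the KL divergence if and only if $d\le2$.

## 5. Likelihood without ODE Solvers in High Dimensions

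The critical order is out of reach for images. We now ask whether some other objective could control the likelihood without simulation.

A *query* returns the score model and all its derivatives at one point $(x,t)$. An *$n$-round algorithm* makes $n$ batches of queries, choosing each batch from the earlier answers and its own randomness. Any objective evaluated on a batch of noised data uses one round.

Take $q_0=\mathcal N(0,\sigma_0^2I)$ on $\mathbb R^d$ and $T=1$, and write $z=x/\sigma_t$. Call a model *$K$-regular* if it is smooth, $\|\nabla_zu\|_2\le K$, and $u$ and its partial derivatives in $(z,t)$ of order at most two are bounded by $d^K$.

**Theorem 5.1** (Proof in Appendix F).

*(a) For fixed $K$, an algorithm with $O(\log d/\log\log d)$ rounds and polynomially many queries estimates $\mathrm{KL}(s)$ within additive error $1$, with probability at least $2/3$, for every $K$-regular model.*

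*(b) There are absolute constants $K,c>0$ and, for all large $d$, random $K$-regular models $s^0,s^1$ with*

$$
\mathrm{KL}(s^0)=0,\qquad \mathrm{KL}(s^1)\ge cd.
$$

*For each fixed $k$ and large $d$, both have $\mathcal J_k\le\sqrt d$. Every algorithm with polynomially many queries and at most $\log d/(8\log\log d)$ rounds receives identical answers from them with probability $1-o(1)$.*

Both models have vanishing matching error per dimension at every fixed order. One has the optimal likelihood, and the other loses a constant number of bits per dimension. No objective that queries the network at polynomially many noised data points can tell them apart.

## 6. Related Work

The closest work is Lu et al. (2022). Our examples do not contradict their theorem on uniform errors. They concern the passage from that theorem to a mean-square objective. Albergo et al. (2023) give a related identity for the KL divergence of flows. Su et al. (2025) obtain a KL bound of order $\sqrt\delta$ from a first-order error $\delta$. They assume a uniform bound on the gradient of the divergence, and their constants are exponential in the Lipschitz bound.

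Weaker distances are better understood. Li et al. (2024) bound total variation using score and Jacobian errors, and Huang et al. (2024) do so for networks with bounded second derivatives. Ben-Hamu et al. (2022) bound $\alpha$-divergences by finite moments of the residual of the logarithmic continuity equation, and obtain a KL bound in the limit of the uniform norm. Lemma 3.1 follows their computation, with Minkowski's inequality in place of Jensen's. Huang et al. (2025) bound total variation by a divergence matching loss and leave control of the KL divergence open. Cont (2026) and Zhou (2026) describe other failures of first-order guarantees.

The critical exponent has a precedent in geometry. Bauer and Maor (2021) show that diffeomorphism groups with a right-invariant $W^{m,r}$ metric have infinite diameter when $(m-1)r\ge d$, and that volume can be contracted at bounded cost below this exponent. For $r=2$ and $m=k-1$, this is our threshold on the torus, and our basic example uses the same scaling. Our contribution is to show that it governs likelihood training, with the sharp dependence on $\delta$ and $L$ and the different endpoint under Gaussian tails. The logarithmic cutoff in Appendix C.2 goes back to Moser (1971).

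High-order DSM was introduced by Meng et al. (2021). Recursion (8) is a form of the recursion for Appell polynomials (Avram and Taqqu, 1987). Theorem 5.1(a) uses parallel Picard iteration, as in Shih et al. (2023). Part (b) uses the hidden-direction method of parallel optimization lower bounds, which originates with Nemirovski (1994).

## 7. Conclusion

We determine the order of mean-square score matching needed to control the likelihood of a ScoreODE, the worst-case divergence at every order on the torus, and denoising objectives for all orders. The required order is about half the dimension. In high dimensions, every polynomial-query likelihood certificate for general regular networks needs sequential evaluation.

These are worst-case statements about population errors, and the constants in Sections 3 and 4 depend on the dimension. They are compatible with the empirical gains of low-order matching on images. They show that any guarantee for those gains must use a property of the trained network beyond its matching errors.

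## Appendix A. Assumptions and Standard Inequalities

We assume that each score model is smooth in $(x,t)$ on each of finitely many closed time intervals covering $[0,T]$, and that its error $u$ is bounded. These assumptions are qualitative. On $\mathbb R^d$, Tweedie's formula gives $h_q(x,t)=x-m_t(x)$, where $m_t(x)=\mathbb E[x_*\mid x_t=x]$ is bounded. Hence, on both spaces, $h_q$ and $h_p$ generate flows of diffeomorphisms. We write $w=h_p-h_q=-\sigma_tu$.

On the torus, $q_t$ is a mixture of translates of a periodic Gaussian kernel. Thus $q_t$, $1/q_t$ and each spatial derivative of $\log q_t$ are bounded uniformly in $t$ and $\mu$. In particular, the norms of $L^r(q_t)$ and $L^r$ are equivalent, uniformly in $r\ge1$.

We use the following facts, where $H^n$ is the $L^2$ Sobolev space.

**(S1) Sobolev embedding** (Adams and Fournier, 2003). On the torus or a ball, $H^n$ embeds continuously in $L^{2d/(d-2n)}$ if $0\le n<d/2$, and in $L^\infty$ if $n>d/2$.

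**(S2) Critical embedding.** On the torus, $\|f\|_{L^r}\le C\sqrt r\,\|f\|_{H^{d/2}}$ for all $r\ge2$.

To see this for $r>2$, put $\theta=2r/(r-2)$. The Hausdorff–Young and Hölder inequalities bound $\|f\|_{L^r}$ by

$$
C\|f\|_{H^{d/2}}\Big(\sum_{n\in\mathbb Z^d}(1+|n|)^{-d-2d/(r-2)}\Big)^{1/\theta}.
$$

The sum is at most $Cr$, and $1/\theta\le1/2$.

**(S3) Product estimate** (Taylor, 2011, Ch. 13, §3). On the torus, if $i_1+\cdots+i_m=n$, then

$$
\big\|\nabla^{i_1}u\otimes\cdots\otimes\nabla^{i_m}u\big\|_{L^2}\le C\|u\|_{L^\infty}^{m-1}\|u\|_{H^n}.
$$

**(S4) Lower bound from one set.** For probability measures $\nu,q$ and a measurable set $U$,

$$
D_{\mathrm{KL}}(\nu\|q)\ge\nu(U)\Big(\log\frac{\nu(U)}{q(U)}-1\Big).
$$

This follows from data processing, with $a\log(a/b)\ge a-b$ applied to the complement of $U$.

## Appendix B. Proof of Lemma 3.1

Along a solution of (1), the continuity equations give

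$$
\frac{d}{dt}\log p_t(y_t)=\frac{d}{dt}\log\nu_t(y_t)=-\nabla\cdot h_p,\qquad
\frac{d}{dt}\log q_t(y_t)=-\nabla\cdot h_q+w\cdot\nabla\log q_t .
$$

Their difference is $-\nabla\cdot w-w\cdot\nabla\log q_t=R_t$. Put $\Delta_t=\int_0^tR_\tau(y_\tau)\,d\tau$. Since $p_T=q_T$, we have $\Delta=\Delta_T$. Since $\nu_0=q_0$, we have $e^{\Delta_t}=(\nu_t/q_t)(y_t)$. Therefore, for $f\ge0$,

$$
\mathbb E_{q_0}\big[e^{-\Delta_t}f(y_t)\big]=\mathbb E_{q_t}f. \tag{9}
$$

Now

$$
r\big(1-e^{-\Delta/r}\big)=\int_0^Te^{-\Delta_t/r}R_t(y_t)\,dt.
$$

Minkowski's inequality and (9) yield

$$
\big\|r(1-e^{-\Delta/r})\big\|_{L^r(q_0)}\le S_r. \tag{10}
$$

As $|r(1-e^{-a/r})|\ge\frac12\min\{|a|,r\}$ for all real $a$, this proves (4).

Since $\mathbb E_{q_0}e^{-\Delta}=1$, we have $\mathrm{KL}(s)=\mathbb E_{q_0}[\Delta-1+e^{-\Delta}]$. For $1\le r\le2$, the ratio

$$
\frac{a-1+e^{-a}}{|r(1-e^{-a/r})|^r}
$$

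is bounded on $(-\infty,1]\setminus\{0\}$, because it has finite limits at $0$ and $-\infty$. For $a>1$, its numerator is at most $a$. Together with (10), this proves (5). ∎

## Appendix C. Proof of Theorem 3.2

Constants may change from line to line and depend only on $d,k,\sigma_0,T$.

### C.1. Upper Bounds

Suppose first that $\mathcal J_k\le\delta\le1$ and $\|Du\|_2\le L$, with $L\ge1$. On the torus, $\|u\|_{L^\infty}\le C(\|u\|_{L^2}+L)$ at each time. Hence

$$
|\Delta|\le\int_0^T\|R_t\|_{L^\infty}\,dt\le CL. \tag{11}
$$

This proves the upper bound for $k=1$.

For $k\ge2$ and any score model, the bounds on the derivatives of $\log q_t$ give

$$
\int_0^T\|R_t\|_{H^{k-2}}\,dt
\le C\int_0^T\big(\|u\|_{H^{k-2}}+\|\nabla\cdot u\|_{H^{k-2}}\big)\,dt
\le C\sqrt{\mathcal J_k}. \tag{12}
$$

This uses only the trace form. In particular, $S_2^2\le C\mathcal J_k$. By (5), it remains to bound $\mathbb E[\Delta\mathbf 1_{\{\Delta>1\}}]$.

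**Below the critical order.** Let $2\le k<d/2+2$ and $r=2d/(d+4-2k)$. By (S1) and (12), $S_r\le C\sqrt\delta$. By (4), $\mathbb P(\Delta>1)\le C\delta^{r/2}$. Combining this with (11) and (5) gives

$$
\mathrm{KL}(s)\le C\big(\delta+L\delta^{d/(d+4-2k)}\big).
$$

**At or above the critical order.** Let $k\ge d/2+2$, with no restriction on $\mathcal J_k$ or $L$. By (S2) and (12), $S_r\le A\sqrt r$ for all $r\ge2$, where $A=C\sqrt{\mathcal J_k}$. We may assume $A>0$. Markov's inequality and (4) give

$$
\mathbb P(|\Delta|\ge a)\le(2A\sqrt r/a)^r\qquad\text{whenever }r\ge\max\{a,2\}.
$$

Taking $v=4e^2A^2$ and $r=a^2/v$ proves (7).

If $v\le1/2$, then (7) applies to all $a\ge1$, and

$$
\mathbb E[\Delta\mathbf 1_{\{\Delta>1\}}]\le e^{-1/v}+\int_1^\infty e^{-a/v}\,da\le2v.
$$

If $v>1/2$, it applies to all $a\ge2v$, and the same expectation is at most $2v+\int_{2v}^\infty e^{-2a}\,da\le3v$. This proves (6).

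### C.2. A Contracting Error

Write $\mathbb B(x,\rho)$ for the open ball with center $x$ and radius $\rho$.

**Lemma C.1.** *Let $h$ be a smooth velocity field on $\mathbb T^d$ or $\mathbb R^d$, with $(h(x,t)-h(y,t))\cdot(x-y)\le K|x-y|^2$ for some $K\ge0$. Let $c_t$ be one of its trajectories. For $0<\rho<1/6$ and $\Lambda\ge1$, there is a smooth gradient field $w_t$, supported in $\mathbb B(c_t,3\rho)$, such that:*

1. *The flow of $h+w$ maps $\mathbb B(c_0,\rho)$ into $\mathbb B(c_T,\rho e^{-\Lambda})$.*
2. *$|w|\le C\rho$ and $\|\nabla w\|_2\le C\Lambda$.*
3. *$\int_0^T\!\int|\nabla^jw|^2\,dx\,dt$ is at most $C\rho^{d+2-2j}$ for integers $0\le j<d/2+1$, and at most $C\Lambda$ for $j=d/2+1$ when $d$ is even.*

*Here $C$ depends only on $d,K,T$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\lambda\ge0$, set

$$
V_\lambda(y)=y\,\chi\!\left(\frac{\log|y|+\lambda}{1+\lambda/2}\right).
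$$

This field equals $y$ for $|y|\le e^{-\lambda}$ and vanishes for $|y|\ge e^{1-\lambda/2}$. It is radial, so it is the gradient of a compactly supported function. We have $|V_\lambda|\le e^{1-\lambda/2}$ and $|\nabla V_\lambda|\le C$.

For $j\ge2$, every term of $\nabla^jV_\lambda$ contains a derivative of $\chi$. It is therefore supported between the two radii above, where

$$
|\nabla^jV_\lambda(y)|\le C(1+\lambda)^{-1}|y|^{1-j}.
$$

Integration in polar coordinates gives

$$
\int|\nabla^jV_\lambda|^2\,dy\le
\begin{cases}
Ce^{-\lambda/2},&0\le j<d/2+1,\\
C/(1+\lambda),&j=d/2+1.
\end{cases} \tag{13}
$$

Define an increasing bijection $\lambda:[0,T]\to[0,\Lambda]$ through its inverse,

$$
t(\lambda)=\frac TZ\int_0^\lambda\left(\frac1{(1+l)^2}+\frac1{\sqrt{\Lambda(1+l)}}\right)dl,
$$

where $Z\le4$ is the value of the integral at $\Lambda$. Then $\alpha(t)=\lambda'(t)+K$ satisfies

$$
\alpha\le C\min\big\{(1+\lambda)^2,\ \sqrt{\Lambda(1+\lambda)}\big\}. \tag{14}
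$$

Set

$$
w_t(x)=-\alpha(t)\,\rho\,V_{\lambda(t)}\big((x-c_t)/\rho\big).
$$

By (14), $\alpha e^{-\lambda/2}\le C$ and $\alpha\le C\Lambda$, which proves claim 2. Also $\alpha^2e^{-\lambda/2}\le C$ and $\alpha^2/(1+\lambda)\le C\Lambda$. With (13) and scaling, this proves claim 3.

In the ball $\mathbb B(c_t,\rho e^{-\lambda(t)})$, we have $w_t(x)=-\alpha(t)(x-c_t)$. While a trajectory $y_t$ of $h+w$ lies in this ball,

$$
\frac d{dt}|y_t-c_t|\le-\lambda'(t)|y_t-c_t|.
$$

Thus $e^{\lambda(t)}|y_t-c_t|$ does not increase, and the trajectory never leaves the shrinking ball. This proves claim 1. ∎

### C.3. Lower Bounds

Apply Lemma C.1 with $h=h_q$ and with $K$ a uniform Lipschitz bound for $h_q$. The resulting model $s=\nabla\log q_t-w/\sigma_t^2$ is a gradient. For $U=\mathbb B(c_T,\rho e^{-\Lambda})$,

$$
\nu_T(U)\ge c\rho^d,\qquad q_T(U)\le C\rho^de^{-d\Lambda}.
$$

By (2) and (S4), $\mathrm{KL}(s)\ge c\rho^d\Lambda$ once $\Lambda$ exceeds a constant. Take $\Lambda$ to be a small constant times $L$, so that $\|Du\|_2\le L$. Choose $L_0$ so that this $\Lambda$ is large enough.

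**The term $L\delta^{d/(d+4-2k)}$.** For $2\le k<d/2+2$, the lemma gives $\mathcal J_k\le C\rho^{d+4-2k}$. Take $\rho$ to be a small constant times $\delta^{1/(d+4-2k)}$. Then $\mathcal J_k\le\delta$ and $|u|\le1$, while $\mathrm{KL}(s)\ge cL\delta^{d/(d+4-2k)}$.

**The case $k=1$.** For small $\rho$, choose between $c\rho^{-d}$ and $C\rho^{-d}$ starting points at mutual distance at least $6e^{KT}\rho$. Their trajectories under $h_q$ stay at least $6\rho$ apart, so the corresponding fields have disjoint supports. Their sum has $\mathcal J_1\le C\rho^2$, which is at most $\delta$ for small $\rho$. The union $U$ of the final balls has $\nu_T(U)\ge c$ and $q_T(U)\le Ce^{-d\Lambda}$. Hence $\mathrm{KL}(s)\ge cL$.

**The term $\delta$.** Let $f_T(x)=\cos(2\pi x_1)$. Let $f_t$ be its composition with the flow of $h_q$ from $t$ to $T$, so that $\partial_tf_t+h_q\cdot\nabla f_t=0$. Each spatial derivative of $f_t$ is bounded, and $\int|\nabla f_t|^2\ge c$.

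Take $w=a\nabla f_t$, where $a$ is a small constant times $\sqrt\delta$. Then $\mathcal J_k\le\delta$, $|u|\le1$ and $\|Du\|_2\le1$. Also $\nu_t\ge c$, because $\Delta_t$ is bounded. Therefore

$$
\frac d{dt}\int f_t\,(\nu_t-q_t)=a\int|\nabla f_t|^2\,\nu_t\ge ca.
$$

Integrating in $t$ and applying Pinsker's inequality gives $\mathrm{KL}(s)\ge c\delta$. Taking the better of the applicable examples completes the proof. ∎

## Appendix D. Proof of Theorem 3.3

### D.1. Upper Bound

The Jacobian of $m_t$ is $\sigma_t^{-2}\operatorname{Cov}(x_*\mid x_t=x)$, which is positive semidefinite. Hence

$$
(h_q(x,t)-h_q(y,t))\cdot(x-y)\le|x-y|^2. \tag{15}
$$

Let $\bar x_t$ and $y_t$ follow $h_q$ and $h_p$ from the same point with law $q_0$. Then $\bar x_t\sim q_t$. By (15),

$$
\frac d{dt}|y_t-\bar x_t|\le|y_t-\bar x_t|+B\sigma_t,
\qquad\text{so}\qquad |y_t-\bar x_t|\le BT\sigma_t. \tag{16}
$$

Fix $t$. Put $\kappa=BT+1$ and $M(x)=\mathbb E[e^{\kappa|\epsilon|}\mid x_t=x]\ge1$. By Jensen's inequality, $\mathbb E_{q_t}M^n\le\mathbb Ee^{n\kappa|\epsilon|}$ for all $n\ge1$. These bounds do not depend on $\mu$.

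The Gaussian kernel gives

$$
q_t(x+\sigma_tz)=q_t(x)\,e^{-|z|^2/2}\,\mathbb E[e^{-z\cdot\epsilon}\mid x_t=x].
$$

For $|z|\le\kappa$, the conditional expectation is at least $1/M(x)$. For $|z|\le\kappa-1$, its gradient in $z$ has norm at most $M(x)$. In these respective ranges,

$$
q_t(x+\sigma_tz)\ge e^{-\kappa^2/2}\,\frac{q_t(x)}{M(x)},\qquad
|D\log q_t(x+\sigma_tz)|\le\kappa+M(x)^2. \tag{17}
$$

Let $H_t$ be the integrand of $\mathcal J_k$, in either form, so that $\mathcal J_k=\int_0^T\mathbb E_{q_t}H_t\,dt$. Set

$$
G(x)=\int_{|z|\le\kappa}H_t(x+\sigma_tz)\,dz.
$$

The first inequality in (17) and Fubini's theorem give $\mathbb E_{q_t}[G/M]\le C\,\mathbb E_{q_t}H_t$.

Since $k-2>d/2$, (S1) in the variable $z$ bounds both $|u|$ and $|\operatorname{tr}Du|$ by $C\sqrt{G(x)}$ on $\mathbb B(x,\kappa\sigma_t)$. Using (16) and the second inequality in (17), we obtain

$$
|R_t(y_t)|+|R_t(\bar x_t)|\le C\big(M^{5/2}\sqrt{G/M}\big)(\bar x_t).
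$$

Let $r=2\gamma\in[1,2)$. By Hölder's inequality and the moment bounds on $M$, the right side has $L^r$ norm at most $C(\mathbb E_{q_t}H_t)^{1/2}$. Integration in $t$ gives

$$
\|\Delta\|_{L^r(q_0)}+S_r\le C\sqrt{\mathcal J_k}.
$$

Finally, (5) gives $\mathrm{KL}(s)\le C_rS_r^r+\mathbb E|\Delta|^r\le C\mathcal J_k^\gamma$.

### D.2. Lower Bounds

Suppose $k<d/2+2$. By (15), Lemma C.1 applies to $h_q$ with $K=1$. Since $q_t$ is bounded, the resulting model has $|u|\le C\rho$ and $\mathcal J_k\le C\rho^{d+4-2k}$, uniformly in $\Lambda$. For fixed $\rho$, (S4) shows that $\mathrm{KL}(s)\to\infty$ as $\Lambda\to\infty$. Letting $\rho\to0$, with $\Lambda$ growing fast enough, proves the claim.

Now suppose $k=d/2+2$ and $q_t=\mathcal N(0,\sigma_t^2I)$. In the variable $z=x/\sigma_t$, every $q_t$ is the standard Gaussian measure, $D=\nabla_z$, and (1) becomes $\dot z=-u$.

Let $\zeta$ be a smooth cutoff that equals $1$ on $\mathbb B(0,1)$ and is supported in $\mathbb B(0,2)$. For a moving center $c(t)e_1$, the gradient field

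$$
-u(z,t)=c'(t)\,\nabla\big[(z_1-c(t))\,\zeta(z-c(t)e_1)\big] \tag{18}
$$

translates the unit ball around that center rigidly.

On $[0,T/2]$, use (18) to move the center at constant speed from $ae_1$ to $(a+\beta)e_1$. Fix $\beta>0$ small enough that $|u|\le B$. The contribution to $\mathcal J_k$ tends to zero as $a\to\infty$.

On $[T/2,T]$, use Lemma C.1 with $h=0$ and center $(a+\beta)e_1$. Fix $\rho\le\beta/6$ small enough that the lemma applies and $|u|\le B$, and take

$$
\Lambda=e^{(a+2\rho)^2/2}.
$$

This field is supported in $\{|z|\ge a+3\rho\}$. Its contribution to $\mathcal J_k$ is therefore at most $C\Lambda e^{-(a+3\rho)^2/2}$, which tends to zero.

The final ball $U$ receives all the mass of $\mathbb B(ae_1,\rho)$. Thus $\nu_T(U)\ge ce^{-(a+\rho)^2/2}$, while $q_T(U)\le Ce^{-d\Lambda}$. For large $a$, (S4) gives

$$
\mathrm{KL}(s)\ge c\Lambda e^{-(a+\rho)^2/2}\longrightarrow\infty.\qquad∎
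$$

### D.3. No Order Suffices without a Bound on the Error

For Gaussian data, use only (18). Given $2<a<a'$, let $c'=\theta c^2$, with $\theta\le1/(aT)$ chosen so that $c(0)=a$ and $c(T)=a'$. For every fixed $k$,

$$
\mathcal J_k\le C\sup_{c\ge a}c^4e^{-(c-2)^2/2},
$$

which tends to zero as $a\to\infty$, uniformly in $a'$. For fixed $a$, (S4) gives $\mathrm{KL}(s)\to\infty$ as $a'\to\infty$.

## Appendix E. Proofs for Error-Bounded DSM

**Proof of Theorem 4.1.** Let $\phi(x\mid x_*)$ be the Gaussian kernel. Since $D\phi=-\epsilon\phi$, recursion (8) becomes

$$
\phi\,\xi_{j+1}=D(\phi\,\xi_j)-\sigma_ts\otimes(\phi\,\xi_j).
$$

Since $D\log q_t+u=\sigma_ts$, we also have

$$
q_tb_{j+1}=D(q_tb_j)-\sigma_ts\otimes(q_tb_j).
$$

These are the same linear recursion, and its coefficients do not depend on $x_*$. Moreover,

$$
\int\phi\,\xi_1\,d\mu=q_t\sigma_ts-Dq_t=q_tu.
$$

On the torus, this integral includes the sum over all lifts of $x_*$. Gaussian decay permits differentiation under the integral, so induction gives $\int\phi\,\xi_j\,d\mu=q_tb_j$. This is the conditional expectation identity.

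The form of $P_j$ also follows by induction. Give the factor $D^iu$ the weight $i+1$. Differentiating a product or tensoring it with $u$ raises its total weight by one. The only term of weight $j$ with a single factor is $D^{j-1}u$. ∎

**Proof of Theorem 4.2.** For $j\ge2$, each product in $P_j$ contains at most $j-2$ derivatives in total. By (S3) and $|u|\le B$, at each time $\|P_j\|_{L^2}\le C\|u\|_{H^{j-2}}$. Hence

$$
\|b_j\|_{L^2}\le C\|u\|_{H^{j-1}},\qquad
\|u\|_{H^{j-1}}\le C\big(\|b_j\|_{L^2}+\|u\|_{H^{j-2}}\big).
$$

Induction from $b_1=u$, followed by integration in $t$, proves the equivalence. For the trace form, apply the same bound on $P_k$ to the contracted identity at the last step.

Using the transposed Jacobian in the third-order residual only adds a term bilinear in $Du$ and $u$ to its conditional mean. This term obeys the same bound, so either convention is allowed. Finally, the examples in Appendix C.3 have $|u|\le1$, so both directions of Theorem 3.2 carry over. ∎

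## Appendix F. Proof of Theorem 5.1

As in Appendix D.2, the ODE is $\dot z=v(z,t)$ with $v=-u$, and the data and prior are standard Gaussian. Querying $s$ is equivalent to querying $v$.

### F.1. Upper Bound

By Lemma 3.1, $\mathrm{KL}(s)$ is the mean of

$$
\Delta=\int_0^1\big(z_t\cdot v(z_t,t)-\nabla\cdot v(z_t,t)\big)\,dt,\qquad z_0\sim\mathcal N(0,I).
$$

For a $K$-regular model, the variance of $\Delta$ is polynomial in $d$. The integrand has local Lipschitz constant at most $\mathrm{poly}(d)(1+|z|)$. It therefore suffices to compute polynomially many independent trajectories, to a sufficiently small inverse-polynomial error, on a polynomial time grid.

Euler's method with $N$ steps has error at most $e^K\mathrm{poly}(d)/N$. Compute its solution by the iteration

$$
z_i^{(0)}=z_0,\qquad z_i^{(n+1)}=z_0+\frac1N\sum_{l<i}v\big(z_l^{(n)},l/N\big),
$$

which uses one round per iteration. By induction, $z_i^{(n)}$ differs from the Euler solution by at most $\mathrm{poly}(d)(Ki/N)^n/n!$, where the polynomial does not depend on $n$. This is below any prescribed inverse polynomial after $O(\log d/\log\log d)$ rounds. One more round evaluates the integrand, and Chebyshev's inequality completes the proof.

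### F.2. Lower Bound

**Construction.** Write $z=(z',z'')\in\mathbb R^m\times\mathbb R^{d-m}$, with $m=\lceil d/2\rceil$. Set

$$
n=\Big\lfloor\frac{\log d}{8\log\log d}\Big\rfloor,\quad \tau=\frac1{3n},\quad \theta=\log d,\quad A=d^{1/4},\quad \eta=d^{-1/2}.
$$

Let $a_1,\dots,a_n$ be uniformly random orthonormal vectors in $\mathbb R^m$. With $\chi$ from Appendix C.2, put

$$
\varphi(y)=\int_{-\infty}^y\big(1-\chi(l-\theta)\big)\,dl.
$$

Then $\varphi=0$ on $(-\infty,\theta]$, $\varphi'=1$ on $[\theta+1,\infty)$, and $y-\theta-1\le\varphi(y)\le\max\{y,0\}$. Define

$$
F_1=(Aa_1,0),\qquad F_{j+1}=\big(\varphi(a_j\cdot z')\,a_{j+1},\,0\big),\qquad
G=\big(0,\,-\varphi'(a_n\cdot z')\,\eta\sin(z''/\eta)\big),
$$

where the sine acts coordinatewise. Multiply each field by the cutoff $\chi(|z'|/\sqrt d-2)$.

The velocity of $s^1$ runs through

$$
F_1,\dots,F_n,\ G,\ -F_n,\dots,-F_1.
$$

Each $\pm F_j$ acts for time $\tau$, and $G$ acts for time $1/3$. Within each interval, multiply the field by a rescaled copy of a fixed smooth bump, which has mean one, is at most two, and vanishes near the endpoints. The model $s^0$ is the same with $G$ replaced by zero.

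**Regularity and matching error.** The cutoff has gradient $O(d^{-1/2})$, and the fields have norm $O(\sqrt d)$ on its support. Also $|\eta\sin(z''/\eta)|\le1$. Hence all Jacobians have spectral norm $O(1)$. Derivatives of each fixed order are polynomially bounded, so both models are $K$-regular for an absolute $K$.

The fields $\pm F_1$ contribute at most $8\tau A^2$ to $\mathcal J_1$. Every other term of $\mathcal J_k$ is supported where $|z'|\ge2\sqrt d$ or where some $a_j\cdot z'\ge\theta$. These events have Gaussian probability smaller than every inverse polynomial. Thus $\mathcal J_k\le8\tau\sqrt d+o(1)\le\sqrt d$ for large $d$.

**KL divergences.** The flow of $s^0$ over $[0,1]$ is the identity, so $\mathrm{KL}(s^0)=0$. The flow of $s^1$ also returns $z'$ to its initial value. It moves each coordinate of $z''$ by the scalar flow $\dot y=-\eta\sin(y/\eta)$, for a time that depends only on $z'$.

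With probability $1-o(1)$, the initial point satisfies $|z'|\le\sqrt d$ and $|a_j\cdot z'|\le\theta$ for all $j$. On this event, let $y_j$ be the $a_j$-coordinate after $F_j$ has acted. Induction gives $y_j\le A+2\theta$. The total displacement is therefore less than $\sqrt d$, and the cutoff stays equal to one. Furthermore,

$$
y_1\ge\tau A-\theta,\qquad y_{j+1}\ge\tau y_j-2\theta.
$$

Since $\tau^n\ge d^{-1/8}$, we obtain $y_n\ge d^{1/8}-3\theta\ge\theta+1$ for large $d$. The scalar flow then runs for the full time $1/3$.

For a standard Gaussian $y$, the phase $\vartheta=y/\eta$ modulo $2\pi$ converges in law to the uniform distribution. Along $\dot\vartheta=-\sin\vartheta$, we have $\frac d{dt}\cos\vartheta=\sin^2\vartheta$. The scalar flow therefore raises $\mathbb E\cos\vartheta$ by at least a positive absolute constant. By Pinsker's inequality, each coordinate of $z''$ contributes at least a constant to the conditional KL divergence. These coordinates are independent given $z'$, so the chain rule and (2) give $\mathrm{KL}(s^1)\ge cd$.

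**Indistinguishability.** Fix the algorithm's randomness. Consider an auxiliary run in which round $j\le n$ is answered using only $\pm F_1,\dots,\pm F_j$. In this run, the queries of round $j$ depend only on $a_1,\dots,a_{j-1}$.

Given these vectors, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/3$. For a query of round $j$ with $|z'|\le3\sqrt d$, the spherical cap bound gives

$$
\mathbb P(a_i\cdot z'\ge\theta)\le e^{-\theta^2/54}.
$$

By a union bound over polynomially many queries and all $i$, none of these events occurs, with probability $1-o(1)$.

In that case, $F_{j+1},\dots,F_n$ and $G$ vanish in a neighborhood of every such query. At queries with $|z'|>3\sqrt d$, all fields vanish in a neighborhood. The auxiliary answers are therefore correct for both $s^0$ and $s^1$. By induction on the rounds, both actual runs coincide with the auxiliary run. ∎
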